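\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage{natbib}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{\bf The Exact Limit of Integration Penalties\\ for Gaussian Blockwise Missing Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-source studies often record different modalities in different sources. Blockwise Representation Retrieval ($BR^2$) learning integrates such data by adding to the sources' prediction losses a penalty that rewards shared representers. We determine how much any data-independent penalty can achieve when all sources follow one Gaussian law. Suppose that the dimension of each modality is at least the number of distinct observation patterns containing it, and that the predictors are linear or form a Lipschitz class of subpolynomial complexity, such as neural nets of moderate size with bounded weights. As the sample size grows with the dimensions fixed, we show that for almost every covariance matrix, no penalized least squares estimator improves on the leading risk constant of separate least squares for each pattern. Oracle selection among $G$ penalties saves at most the cost of $2\log G$ parameters. In contrast, when $S$ distinct patterns overlap well and the covariance is well conditioned, pooling pairwise moments lowers the risk by a factor of order $S$. For linear predictors, we also construct a finite-sample example with a gap of order $S$, which persists under oracle selection among exponentially many penalties.
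\end{abstract}

\section{Introduction}
\label{sec:intro}

Biomedical studies routinely combine cohorts that were measured with different instruments. One cohort may have imaging and genetic data, while another has two kinds of imaging and no genetic data. Each cohort needs a predictor built on its own modalities, and the purpose of data integration is to make that predictor more accurate than one fitted to the cohort alone.

\citet{xu2025} approach this problem through Representation Retrieval ($R^2$) learning and its blockwise version, $BR^2$ learning. Every modality has a dictionary of representers, and every source forms a sparse combination of the representers available to it. The \emph{integrativeness} $\gamma_d$ of the $d$th representer is the number of sources using it. With $S$ sources of size $n$, their bound on the cost of learning a dictionary is proportional to $S^{-1}n^{-1/2}\sum_d\sqrt{\gamma_d}$, and their Selective Integration Penalty (SIP) is designed to reduce this cost. The bound concerns the estimation error only. It leaves open how far the total excess risk can be lowered by a better penalty, a different dictionary or richer learners.

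In this work, we answer this question in a setting that appears ideal for integration. All sources are drawn from the same Gaussian law and differ only in the modalities they observe. We study every estimator that minimizes the sum of the sources' squared losses plus a penalty fixed in advance. The penalty may be nonconvex, discontinuous or infinite, and it may couple the sources in any way.

Our main result identifies the best first-order risk of these estimators as $n\to\infty$ with the dimensions fixed. It requires the modalities to have enough coordinates, and the predictors to be linear or to form a Lipschitz class of complexity $n^{o(1)}$. For almost every covariance matrix, the best risk is attained by merging sources with identical patterns and running least squares on each pattern separately. To first order, a penalty therefore transfers \emph{no} information between two distinct patterns, however many modalities they share.

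The information is nevertheless present in the data. For well-conditioned laws and well-overlapping patterns, an estimator that pools pairwise moments has a risk smaller by a factor of order $S$. Moreover, the gap is not confined to very large samples. For linear predictors, we give an example in which it appears once $n$ exceeds a constant multiple of the dimension.

\subsection{Related works}

Fitting one model per pattern is the pattern submodel approach of \citet{mercaldo2020}. Many methods seek to improve on it by sharing parameters under a prediction loss. Examples include sparse deviations from a common coefficient vector \citep{stempfle2023}, NeuMiss networks \citep{lemorvan2020} and pattern embeddings \citep{ma2025}. Our main theorem applies to the global least squares versions of these methods whenever their function classes satisfy our complexity condition. Recently, \citet{yu2026} analyzed a two-stage calibration method whose upper bound returns to the single-pattern rate when the required correction is large. These works analyze particular procedures, whereas we bound all penalties from below.

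Existing lower bounds for regression with missing covariates concern all estimators. \citet{ayme2022} show that pattern-by-pattern regression is nearly minimax in a model whose distributions may vary with the pattern. \citet{risebrow2026} establish minimax bounds for linear regression with missing covariates, including blockwise missing ones. Bounds for all estimators cannot detect the loss studied here, because in our model some estimators do integrate successfully. The one we use for comparison is an unregularized version of DISCOM \citep{yu2020}.

Limits of penalization are known in other problems. \citet{celentano2022} prove barriers for convex penalties in high-dimensional regression, and \citet{asilis2024} study the role of regularizers that depend on unlabeled data in multiclass learning. The loss of efficiency from ignoring an informative covariate distribution goes back at least to \citet{efron1975}. Our difficulty is that a penalized estimator does see the covariates, so we must prove that no penalty can exploit them. The proof borrows the averaging argument for superefficiency \citep{lecam1953,bahadur1964} and the Gaussian comparison bound of \citet{chatterjee2005}. It also uses a quantitative form of the fact that Gaussian processes have unique maximizers \citep{kim1990}. We are not aware of an earlier lower bound for arbitrary integration penalties.

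\subsection{Organization}

Section \ref{sec:prelim} sets up the model and reviews $BR^2$ learning. Section \ref{sec:method} defines the estimators under study, two benchmarks and the finite-sample example. Section \ref{sec:theory} states and interprets the results, and Section \ref{sec:discussion} discusses their scope. Proofs are given in Appendix \ref{app:proof}.

\section{Preliminaries}
\label{sec:prelim}

Consider a response $Y$ and $M$ modalities $X_m\in\R^{q_m}$, and let $p=\sum_m q_m$. We assume that $(Y,X_1,\dots,X_M)\sim N(0,\Gamma)$, where $\Gamma$ is positive definite and unknown. There are $S$ independent sources. The $s$th source has a nonempty pattern $O_s\subset\{1,\dots,M\}$ and consists of $n$ independent copies $(\mathbf x_i^{(s)},y_i^{(s)})$ of $(X_{O_s},Y)$. We write $\mathscr O$ for the set of \emph{distinct} patterns, and $K_m$ for the number of patterns in $\mathscr O$ that contain $m$.

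For a pattern $O$, define
\[
p_O=\sum_{m\in O}q_m,\quad \Sigma_O=\Cov(X_O),\quad c_O=\Cov(X_O,Y),\quad b_O=\Sigma_O^{-1}c_O,
\]
and let $\sigma_O^2=\Var(Y\mid X_O)$. The Bayes predictor under $O$ is $b_O^\top X_O$, and $b_{O,m}$ denotes the block of $b_O$ for modality $m$. A collection $f=(f^{(1)},\dots,f^{(S)})$ of predictors has excess risk
\[
\cE_\Gamma(f)=\frac1S\sum_{s=1}^S\E_\Gamma\big\{f^{(s)}(X_{O_s})-b_{O_s}^\top X_{O_s}\big\}^2 .
\]
This is the sum of the estimation and approximation errors in \citet{xu2025}. We use $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. ``Almost every'' refers to Lebesgue measure on positive definite matrices.

\subsection{Blockwise representation retrieval}

In $BR^2$ learning, modality $m$ has a vector $\Theta_m$ of representers, and
\[
f^{(s)}(\mathbf x)=\sum_{m\in O_s}\langle\Theta_m(\mathbf x_m),\beta_m^{(s)}\rangle .
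\]
The dictionaries and coefficients minimize the total squared loss plus $\ell_1$ penalties and SIP. If the modalities are mutually independent, then $b_{O,m}$ does not depend on $O$, and one fully shared linear representer per modality is exact. Under dependence, an observed modality also serves as a proxy for the missing ones, so its coefficients change with the pattern.

\section{Methodology}
\label{sec:method}

\subsection{Penalized integration estimators}

Let $\mathcal F_n$ be a class of collections $f$, and let $\cP_n:\mathcal F_n\to[0,\infty]$ be finite somewhere. Both may depend on $n$, the patterns and the dimensions, but not on the data. A \emph{penalized integration estimator} is a measurable $\hat f$ that solves
\begin{equation}
\label{eq:erm}
\min_{f\in\mathcal F_n}\ \sum_{s=1}^S\sum_{i=1}^n\big\{y_i^{(s)}-f^{(s)}(\mathbf x_i^{(s)})\big\}^2+\cP_n(f)
\end{equation}
up to a deterministic additive error tending to zero. A penalty on parameters induces a penalty on $f$ by taking the infimum over all parametrizations of $f$. Thus \eqref{eq:erm} includes $BR^2$ learning with SIP, with a constraint on $\sum_d\sqrt{\gamma_d}$, or with any replacement for them. It also includes interaction dictionaries and nonlinear learners, as well as fusion and low-rank penalties.

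\subsection{Two benchmarks}

The \emph{pattern-wise estimator} $\hat f_{\rm sep}$ merges the $k_O$ sources with pattern $O$ and applies ordinary least squares to them. It is an instance of \eqref{eq:erm}, with linear predictors constrained to agree within each pattern. By the mean of the inverse Wishart distribution,
\begin{equation}
\label{eq:sep}
nS\,\E_\Gamma\cE_\Gamma(\hat f_{\rm sep})=\sum_{O\in\mathscr O}\frac{k_On\,p_O\sigma_O^2}{k_On-p_O-1}\ \longrightarrow\ \mathcal L(\Gamma):=\sum_{O\in\mathscr O}p_O\sigma_O^2 .
\end{equation}
When all patterns are distinct, this is single task learning.

The \emph{pooled-moment estimator} $\hat f_{\rm pool}$ follows \citet{yu2020}. Regard $Y$ as block $0$, and let $N_{ml}$ be the number of sources observing both blocks $m$ and $l$. Estimate $\Gamma_{ml}$ by the empirical second moment over these sources, and set $\hat b_O=\hat\Sigma_O^{-1}\hat c_O$. We set $\hat b_O=0$ if $\hat\Sigma_O$ has an eigenvalue below $1/n$. The overlap of the design is measured by $N_{\min}$, the smallest nonzero $N_{ml}$.

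\subsection{A leave-one-out example}
\label{subsec:example}

For the finite-sample analysis, take one modality $X\sim N(0,I_q)$ and $S$ scalar modalities, with
\begin{equation}
\label{eq:example}
Z_s=u_s^\top X+\eta_s\quad(s=1,\dots,S),\qquad Y=\sum_{s=1}^SZ_s+\epsilon .
\end{equation}
Here $\eta_1,\dots,\eta_S,\epsilon$ are standard normal, independent of each other and of $X$. The only unknown is the $S\times q$ matrix $U$ with rows $u_s^\top$. Source $s$ observes everything except $Z_s$, so its Bayes predictor is $u_s^\top X+\sum_{t\ne s}Z_t$.

The \emph{imputation estimator} $\hat f_{\rm imp}$ estimates $u_s$ by regressing $Z_s$ on $X$ in the other $S-1$ sources. For every $U$, when $n(S-1)>q+1$,
\begin{equation}
\label{eq:imp}
\E\,\cE(\hat f_{\rm imp})=\frac{q}{n(S-1)-q-1}.
\end{equation}

\section{Theoretical Results}
\label{sec:theory}

In this section, we first show that a common law generically places no local restriction on the Bayes predictors of distinct patterns. We then derive the limit of penalized integration, compare it with moment pooling, and turn to finite samples. The asymptotic results use the following conditions.

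\begin{assumption}
\label{ass}
\begin{enumerate}[label=(\alph*)]
\item (Dimension) $q_m\ge K_m$ for every modality $m$.
\item (Complexity) Either all predictors in $\mathcal F_n$ are linear, or there is $\Lambda_n=n^{o(1)}$ with the following properties on the balls $\{|\mathbf x|\le\log n\}$. Every $f^{(s)}$ is $\Lambda_n$-Lipschitz, and $\mathcal F_n$ has an $n^{-2}$-net in the supremum norm with at most $e^{\Lambda_n}$ elements.
\end{enumerate}
\end{assumption}

\begin{remark}
Condition (a) is mild for multi-modality data. In the ADNI design of \citet{xu2025}, $K_m=3$ and $q_m\ge113$. Condition (b) holds for fixed-depth ReLU or sigmoid representers and learners whose widths, weight bounds and dictionary sizes are $n^{o(1)}$.
\end{remark}

\begin{lemma}
\label{lem:free}
Let $\mathbf b(\Gamma)=(b_O)_{O\in\mathscr O}$. Suppose that, for each $m$, the vectors $b_{O,m}$ with $m\in O\in\mathscr O$ are linearly independent. Then the derivative of $\mathbf b$ at $\Gamma$ maps onto $\prod_{O\in\mathscr O}\R^{p_O}$. Under Assumption \ref{ass}(a), this holds for almost every $\Gamma$.
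\end{lemma}

In other words, the Bayes predictor of one pattern can be moved in any direction while all the others stay fixed, and the sources still share one law. Locally, the link between patterns is carried entirely by the covariance of the covariates. That covariance enters \eqref{eq:erm} through the design points, and an irregular penalty could in principle amplify its influence. The next theorem rules this out. To account for tuning, it allows an oracle to choose the best of $G$ estimators after seeing both the data and $\Gamma$.

\begin{theorem}
\label{thm:main}
Fix the sources' patterns, the dimensions and an integer $G\ge1$. For each $n$, let $\hat f_1,\dots,\hat f_G$ be penalized integration estimators, and suppose that Assumption \ref{ass} holds for each of their classes. Put $\bar\sigma^2=\max_{O\in\mathscr O}\sigma_O^2$. Then, for every probability density $\pi$ on positive definite matrices,
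\begin{equation}
\label{eq:bayes}
\liminf_{n\to\infty}\int nS\,\E_\Gamma\Big[\min_{g\le G}\cE_\Gamma(\hat f_g)\Big]\pi(\Gamma)\,d\Gamma\ \ge\ \int\big\{\mathcal L(\Gamma)-2\bar\sigma^2\log G\big\}_+\,\pi(\Gamma)\,d\Gamma .
\end{equation}
Consequently, for almost every $\Gamma$,
\begin{equation}
\label{eq:ae}
\limsup_{n\to\infty}\ nS\,\E_\Gamma\Big[\min_{g\le G}\cE_\Gamma(\hat f_g)\Big]\ \ge\ \mathcal L(\Gamma)-2\bar\sigma^2\log G .
\end{equation}
Without Assumption \ref{ass}(a), both statements hold with $\mathcal L(\Gamma)$ replaced by $\min_O\sigma_O^2$ times the rank of the derivative of $\mathbf b$ at $\Gamma$.
\end{theorem}

For $G=1$, the bound is attained by \eqref{eq:sep}, so its constant is exact. Each distinct pattern pays in full for its $p_O$ coefficients. Any saving in estimation error obtained by sharing representers across patterns is, to first order, offset by approximation error. The exceptional null set cannot be removed, since a penalty may force the correct predictors for one particular $\Gamma$.

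Tuning over a fixed number of candidates, by validation or by any other rule, changes little. For the ADNI dimensions, $\sum_Op_O=2040$, whereas $2\log G<14$ for a thousand candidates. With equal residual variances, the possible asymptotic gain is below one percent. In comparison, the gain available outside \eqref{eq:erm} grows with the overlap.

\begin{corollary}
\label{cor:gap}
Suppose that the $S$ patterns are distinct and Assumption \ref{ass} holds. Let $\kappa$ be the condition number of $\Gamma$. For every sequence $\hat f$ of penalized integration estimators and almost every $\Gamma$,
\[
\limsup_{n\to\infty}\frac{\E_\Gamma\cE_\Gamma(\hat f)}{\E_\Gamma\cE_\Gamma(\hat f_{\rm pool})}\ \ge\ \frac{N_{\min}}{2\kappa^2}.
\]
\end{corollary}

If each of $S=M\ge3$ sources misses a different single modality, then $N_{\min}=S-2$. If all nonempty patterns occur, then $N_{\min}>S/4$. In both cases the gap is of order $S$ when $\kappa$ is bounded. This is the order that least squares would gain from using all $nS$ subjects with nothing missing.

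Theorem \ref{thm:main} does not say how large $n$ must be. The following result shows that, for linear predictors, a gap of the same order can appear when $n$ is proportional to the dimension.

\begin{theorem}
\label{thm:finite}
There are universal constants $c,C>0$ with the following property. In the model \eqref{eq:example}, let $q\ge S\ge2$ and $n\ge Cq$. Fix any family of at most $e^{cqS}$ penalties on collections of linear predictors, each $[0,\infty]$-valued and finite somewhere. Then there is a matrix $U$ with $\|U\|_{\rm op}\le1/2$ for which the following holds with probability at least $1-Ce^{-cq}$. For every $\cP$ in the family and every $\lambda>0$, every exact minimizer $\hat f$ of \eqref{eq:erm} with penalty $\lambda\cP$ satisfies
\[
\cE(\hat f)\ge c\,\frac qn .
\]
\end{theorem}

Single task least squares has risk of order $q/n$ in this example, while \eqref{eq:imp} is of order $q/(nS)$. The covariates are well conditioned, and the penalties may be designed with full knowledge of \eqref{eq:example} apart from $U$. The family is large enough to give every source its own tuning parameter on a grid of size $e^{cq}$.

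\begin{remark}
\label{rem:memo}
Some restriction on $\mathcal F_n$ is necessary. For each possible data set $\mathcal D$ with distinct design points, let $f_{\mathcal D}$ return the recorded responses at those points. Elsewhere, let it return the pooled-moment prediction computed from $\mathcal D$, rounded to a multiple of $1/n$. The responses are almost surely irrational, so the only interpolant in this class is the one built from the observed data. Least squares over this class therefore reproduces $\hat f_{\rm pool}$ almost everywhere, up to rounding. Assumption \ref{ass}(b) excludes such memorization.
\end{remark}

\section{Discussion}
\label{sec:discussion}

This paper determines the best first-order risk of penalized integration for Gaussian sources with a common law, under Assumption \ref{ass}. For almost every law, penalties can pool identical patterns and gain nothing further. \citet{xu2025} ask when imputation should be preferred to imputation-free learning. In our setting, the relevant distinction is whether a method estimates the dependence among modalities. Imputation does so, as does the imputation-free estimator $\hat f_{\rm pool}$. An improved version of $BR^2$ learning would need such an ingredient, for example a reconstruction loss or a penalty computed from the covariates.

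Several questions remain. First, our results do not cover sources with fewer subjects than covariates, as in the ADNI analysis, where sharing may trade a small bias for a large reduction in variance. Second, they concern global minimizers, and do not cover early stopping or heavily overparametrized nonlinear classes. Third, moment pooling relies on the common law, while $BR^2$ learning is also intended for sources with shift and drift. It would be useful to retain the gain in Corollary \ref{cor:gap} when only some of the sources agree.

\appendix
\section{Proofs}
\label{app:proof}

We use three known facts about Gaussian variables.
\begin{enumerate}[label=(F\arabic*)]
\item If two Gaussian vectors in $\R^N$ have equal means, and their covariances differ entrywise by at most $\delta$, then their expected maxima differ by at most $C\sqrt{\delta\log N}$ for a universal $C$ (\citealp{chatterjee2005}; see also \citealp[Section 2.2]{adler2007}).
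\item If a Borel set has $N(0,\tau^2I)$-measure at least $1/2$, then its open $\rho$-neighborhood has measure at least $1-e^{-\rho^2/(2\tau^2)}$ \citep{ledoux2001}.
\item The singular values of an $N\times k$ standard Gaussian matrix with $N\ge k$ lie within $\sqrt k+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ \citep{davidson2001}.
\end{enumerate}

\subsection{Proof of Lemma \ref{lem:free}}

Let $\dot\Sigma$ and $\dot c$ be perturbations of $\Cov(X)$ and $\Cov(X,Y)$. The derivative is $\dot b_O=\Sigma_O^{-1}(\dot c_O-\dot\Sigma_Ob_O)$. Pad vectors indexed by $O$ with zeros so that they lie in $\R^p$. If the derivative is not onto, there are vectors $v_O$ supported on $O$, not all zero, such that
\[
\sum_{O\in\mathscr O}v_O^\top(\dot c-\dot\Sigma b_O)=0\quad\text{for all $\dot c$ and all symmetric $\dot\Sigma$.}
\]
Let $\mathbf V$ and $\mathbf B$ have columns $v_O$ and $b_O$. Taking $\dot c=0$ gives $\mathbf V\mathbf B^\top+\mathbf B\mathbf V^\top=0$. The independence hypothesis implies that $\mathbf B$ has full column rank. Multiplying on the right by $\mathbf B(\mathbf B^\top\mathbf B)^{-1}$ shows that $\mathbf V=\mathbf B\mathbf A$ for a square matrix $\mathbf A$. Substituting back gives $\mathbf A+\mathbf A^\top=0$.

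For $m\notin O$, the $m$th block of $v_O$ vanishes, so $\sum_{O'\ni m}\mathbf A_{O'O}\,b_{O',m}=0$. By independence, $\mathbf A_{O'O}=0$ unless $O'\subset O$. Two distinct patterns cannot contain each other, so antisymmetry forces $\mathbf A=0$. This contradicts $\mathbf V\ne0$.

For the last assertion, fix $m$. The minors of the matrix $(b_{O,m})_{O\ni m}$ are rational functions of $\Gamma$. It therefore suffices to find one $\Gamma$ at which this matrix has rank $K_m$.

For each $O'\in\mathscr O$ containing $m$, reserve one coordinate in every modality of $O'$. This is possible because $q_l\ge K_l$ for all $l$. List $O'$ as $l_1,\dots,l_k$ with $l_k=m$. Take independent standard normals $e_0,\dots,e_k$, drawn separately for each $O'$, and let the reserved coordinate in modality $l_j$ be $e_{j-1}+e_j$. Let $Y$ be the sum of the variables $e_0$ over all such $O'$, and fill the unused coordinates with independent standard normals. The resulting $\Gamma$ is positive definite.

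Now take a pattern $O\ni m$ and consider its regression coefficient on the coordinate $e_{k-1}+e_k$ reserved for $O'$. If some $l_j\notin O$, then the observed coordinates of this group after position $j$ are independent of $Y$ and of all other observed coordinates. The coefficient is then zero. If $O'\subset O$, the fitted value of $e_0$ is $e_0-(k+1)^{-1}\sum_{j=0}^k(-1)^je_j$, so the coefficient is $(-1)^{k+1}/(k+1)$. Ordering the patterns by size gives a triangular $K_m\times K_m$ submatrix with nonzero diagonal. \qed

\subsection{Proof of Theorem \ref{thm:main}}

For $A>0$, define the truncated risk
\[
r_n(\Gamma)=\E_\Gamma\Big[A\wedge nS\min_g\cE_\Gamma(\hat f_g)\Big],
\]
and set it to zero outside the positive definite cone. Steps 1--5 reduce $r_n$ near a fixed $\Gamma$ to the risk in a Gaussian location problem. Steps 6 and 7 bound that risk and average over $\Gamma$.

\paragraph{Step 1: Local coordinates.}
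Fix $\Gamma$, and let $f_0$ be its collection of Bayes predictors. In source $s$, use the coordinates $x=\Sigma_{O_s}^{-1/2}X_{O_s}$ and write $\sigma_s=\sigma_{O_s}$, both computed at $\Gamma$. Fix a symmetric matrix $H$ and draw the data under $\Gamma_n=\Gamma+H/\sqrt n$. Then, in source $s$,
\[
y=f_0^{(s)}(x)+n^{-1/2}\vartheta_{n,s}^\top x+\epsilon,\qquad x\sim N\big(0,I+O(n^{-1/2})\big),
\]
where $\epsilon\sim N(0,\sigma_s^2+O(n^{-1/2}))$ is independent of $x$. The vector $\vartheta_n$ converges to $\vartheta=(\Sigma_{O_s}^{1/2}\dot b_{O_s})_{s\le S}$, where $\dot b_O$ is the derivative in direction $H$. In particular, $\vartheta$ is linear in $H$.

Fix $B>\sqrt A+1$, and assume in Steps 1--5 that $|\vartheta|\le B-\sqrt A-1$. In these steps, $o(1)$ denotes a deterministic sequence that may depend on all the fixed quantities, including $H$.

Let $R_n=(\log n)^{1/4}$. We call $\{|x|\le R_n\}$ the \emph{bulk}, and write $\mu_s$ for the restriction of the standard Gaussian measure to it. On the bulk, $\mu_s$ has density at least $n^{-o(1)}$. The law of $x$ under $\Gamma_n$ has density $1+O(n^{-1/2}R_n^2)$ there with respect to $\mu_s$. For a collection $f$, put
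\[
h=\sqrt n\,(f-f_0),\qquad \|h\|^2=\sum_s\int h_s^2\,d\mu_s,\qquad a(h)=\Big(\int x\,h_s\,d\mu_s\Big)_{s\le S}.
\]
By symmetry, $\int xx^\top d\mu_s=\nu_sI$ with $\nu_s\le1$ and $\nu_s\to1$. Hence $|a(h)|\le\|h\|$. Restricting the risk integral to the bulk gives, uniformly in $f$,
\begin{equation}
\label{eq:loss}
\sqrt{nS\,\cE_{\Gamma_n}(f)}\ \ge\ (1-o(1))\max\big\{|a(h)-\vartheta|,\ \|h\|-|\vartheta|\big\}-o(1).
\end{equation}

Let $T$ record the indices and values $(x,y)$ of all observations outside the bulk. Up to a term free of $h$, minus one half of the $g$th objective \eqref{eq:erm} equals
\[
Q_g(h)=\sum_s\sum_{i\in{\rm bulk}}\Big\{\frac{\epsilon_ih_s(x_i)}{\sqrt n}+\frac{\vartheta_{n,s}^\top x_i\,h_s(x_i)}{n}-\frac{h_s(x_i)^2}{2n}\Big\}-J_g(h,T),
\]
where the inner sum is over the observations of source $s$. Here $2J_g$ is the penalty plus the sum of squares over $T$. The function $J_g$ does not depend on $H$.

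\paragraph{Step 2: Reduction to finite sets.}
Let $\mathcal H_g$ contain those $h$ from the $g$th class that have finite penalty and $\|h\|\le B$. For a linear class, the corresponding coefficients are bounded, so this subset also has the Lipschitz and net properties of Assumption \ref{ass}(b).

We first bound the members of $\mathcal H_g$ on the bulk. Let $\delta=1\wedge\sup_{\rm bulk}|h_s|/\sqrt n$. By the Lipschitz property, $|h_s|/\sqrt n\ge\delta/2$ on a ball of radius $\delta n^{-o(1)}$ inside the bulk. Thus $\delta^{p+2}n^{-o(1)}\le B^2/n$. With $\alpha=1/(p+3)$, it follows that for large $n$,
\begin{equation}
\label{eq:sup}
\sup_{\rm bulk}|h_s|\le n^{1/2-\alpha}\qquad(h\in\mathcal H_g).
\end{equation}
In particular, the corresponding predictors are bounded by $n^{o(1)}$ on the balls of Assumption \ref{ass}(b).

Use the net to partition $\mathcal H_g$ into at most $e^{\Lambda_n}$ cells, within which the predictors differ by at most $2n^{-2}$ on those balls. From each cell, choose a representative whose penalty is within $1/n$ of the infimum over the cell. Let $\mathcal N_g$ be the set of representatives. If $\mathcal H_g$ is empty, take $\mathcal N_g=\{0\}$ with zero penalty. These sets do not depend on $H$.

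With probability tending to one, all original covariate vectors and responses have norm at most $\log n$. On this event, the sums of squares within a cell differ by at most $n^{-1+o(1)}$. Let $\hat h_g=\sqrt n(\hat f_g-f_0)$. If the event occurs and $\hat h_g\in\mathcal H_g$, let $h_g^\circ$ be the representative of its cell. Otherwise, let $h_g^\circ$ maximize $Q_g$ over $\mathcal N_g$. In either case, $h_g^\circ$ maximizes $Q_g$ over $\mathcal N_g$ up to $o(1)$.

For a tuple $\mathbf h=(h_1,\dots,h_G)\in\prod_g\mathcal N_g$, define
\[
Q(\mathbf h)=\sum_gQ_g(h_g),\qquad L(\mathbf h)=A\wedge\min_g|a(h_g)-\vartheta|^2 .
\]
If $\hat h_g\notin\mathcal H_g$, then $\|\hat h_g\|>B$, and \eqref{eq:loss} gives $nS\,\cE_{\Gamma_n}(\hat f_g)\ge A$ for large $n$. Within a cell, $a(h)$ varies by $o(1)$. Therefore \eqref{eq:loss} yields
\begin{equation}
\label{eq:finite}
r_n(\Gamma_n)\ge\E L(\mathbf h^\circ)-o(1),\qquad Q(\mathbf h^\circ)\ge\max Q-o(1).
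\end{equation}

\paragraph{Step 3: Gaussian comparison.}
Let $\phi$ and $\phi'$ each be either a coordinate function or the $s$th component of an element of $\bigcup_g\mathcal N_g$. By \eqref{eq:sup}, the variable $\phi\phi'\,\mathbb I({\rm bulk})$ is bounded by $n^{1-2\alpha}$ and has second moment $O(n^{1-2\alpha})$. By Bernstein's inequality, its sample mean deviates from its expectation by more than $n^{-\alpha/2}$ with probability at most $2\exp(-c'n^\alpha)$, for some $c'>0$. There are $\exp(n^{o(1)})$ such pairs. Hence, with probability tending to one,
\begin{equation}
\label{eq:gram}
\frac1n\sum_{i\in{\rm bulk}}\phi(x_i)\phi'(x_i)=\int\phi\phi'\,d\mu_s+O(n^{-\alpha/2})\quad\text{uniformly in }\phi,\phi',s .
\end{equation}

Let $W_1,\dots,W_S$ be centered Gaussian processes, independent of each other and of the data, with $\E W_s(\phi)W_s(\phi')=\int\phi\phi'\,d\mu_s$. Define
\[
Q_g^*(h)=\sum_s\sigma_sW_s(h_s)+\vartheta^\top a(h)-\tfrac12\|h\|^2-J_g(h,T),\qquad Q^*(\mathbf h)=\sum_gQ_g^*(h_g).
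\]
Condition on $T$ and on all covariates. The errors of the bulk observations are still independent centered Gaussians, so $Q$ and $Q^*$ are Gaussian vectors of length $\exp(n^{o(1)})$. On the event \eqref{eq:gram}, their means differ by $o(1)$ and their covariances by $O(n^{-\alpha/2})$, entrywise. Fix $t>0$. By (F1), the conditional expectations of $\max Q$ and $\max Q^*$ differ by $o(1)$, and so do those of $\max(Q-tL)$ and $\max(Q^*-tL)$.

The difference $\max Q-\max(Q-tL)$ lies in $[0,tA]$, as does its analogue for $Q^*$. The complement of \eqref{eq:gram} therefore contributes only $o(1)$ to their expectations. Let $\mathbf h^t$ maximize $Q^*-tL$. Using \eqref{eq:finite}, we obtain
\begin{align}
t\,\E L(\mathbf h^\circ)&\ge\E\big[\max Q-\max(Q-tL)\big]-o(1)\notag\\
&\ge\E\big[\max Q^*-\max(Q^*-tL)\big]-o(1)\ \ge\ t\,\E L(\mathbf h^t)-o(1).
\label{eq:tilt}
\end{align}
Since $0\le L\le A$, each component $h_g^t$ maximizes $Q_g^*$ up to $tA$.

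\paragraph{Step 4: Near-maximizers have nearly the same linear part.}
The tuple $\mathbf h^t$ depends on $\vartheta$ through $L$, and we now remove this dependence. Write $h_s=\nu_s^{-1}a_s(h)^\top x+h_s^\perp$, where $h_s^\perp$ is orthogonal to the coordinate functions in $L^2(\mu_s)$. The vector $\vartheta_s+\sigma_s\nu_s^{-1}W_s(x)$ has law $N(\vartheta_s,\sigma_s^2\nu_s^{-1}I)$ and is independent of all $W_s(h_s^\perp)$. As $\nu_s\le1$, it can be represented as $z_s+z_s'$ with independent $z_s\sim N(\vartheta_s,\sigma_s^2I)$ and $z_s'\sim N(0,\sigma_s^2(\nu_s^{-1}-1)I)$. Thus
\[
Q_g^*(h)=z^\top a(h)+\tilde J_g(h,\omega),\qquad z\sim N(\vartheta,\Omega),\qquad\Omega={\rm diag}(\sigma_s^2I)_{s\le S}.
\]
Here $\omega$ consists of $T$, $z'$ and the variables $W_s(h_s^\perp)$. It is independent of $z$, and the function $\tilde J_g$ does not depend on $H$.

For fixed $\omega$, the function $\Phi_g(z)=\max_{h\in\mathcal N_g}Q_g^*(h)$ is convex and $B$-Lipschitz. Let $u=\sqrt t$, let $e_j$ be the $j$th coordinate vector, and define $D_g(z,\omega)$ by
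\[
D_{g,j}(z,\omega)=\{\Phi_g(z+ue_j)-\Phi_g(z)\}/u .
\]
Near-optimality gives $\Phi_g(z\pm ue_j)\ge\Phi_g(z)-tA\pm u\,a_j(h_g^t)$, and so
\[
D_{g,j}(z-ue_j,\omega)-uA\ \le\ a_j(h_g^t)\ \le\ D_{g,j}(z,\omega)+uA .
\]
By convexity, $D_{g,j}(z,\omega)-D_{g,j}(z-ue_j,\omega)\ge0$. We also have $|D_{g,j}|\le B$, and the laws of $z$ and $z-ue_j$ are within $u/(2\min_s\sigma_s)$ in total variation. This difference therefore has expectation at most $Bu/\min_s\sigma_s$. Hence
\[
\E\big|a_j(h_g^t)-D_{g,j}(z,\omega)\big|\le\big(A+B/\min_s\sigma_s\big)\sqrt t .
\]
The loss $L$ is $2\sqrt A$-Lipschitz in each $a(h_g)$. Together with \eqref{eq:finite} and \eqref{eq:tilt}, this gives
\begin{equation}
\label{eq:location}
r_n(\Gamma_n)\ \ge\ \E\Big[A\wedge\min_g|D_g(z,\omega)-\vartheta|^2\Big]-C'\sqrt t-o(1),
\end{equation}
where $C'$ does not depend on $n$, $t$ or $H$. The functions $D_g$ do not depend on $H$.

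\paragraph{Step 5: Observations outside the bulk are uninformative.}
Let $\varphi_n$ and $\varphi$ be the densities of one observation under $\Gamma_n$ and $\Gamma$. The Gaussian family is differentiable in quadratic mean, so $\sqrt n(\sqrt{\varphi_n}-\sqrt\varphi)$ converges in $L^2$. Since $R_n\to\infty$,
\[
\int_{|x|>R_n}(\sqrt{\varphi_n}-\sqrt\varphi)^2=o(1/n).
\]
By the Cauchy--Schwarz inequality, the two probabilities of the bulk differ by $o(n^{-1/2})$. Both tend to one, so their square roots also differ by $o(n^{-1/2})$. Each observation thus contributes $o(1/n)$ to the squared Hellinger distance between the two laws of $T$, and their total variation distance is $o(1)$. Consequently, \eqref{eq:location} remains true when $T$ is drawn under $\Gamma$. From now on, the law of $\omega$ does not depend on $H$.

\paragraph{Step 6: The location problem.}
Let $H$ have independent $N(0,\tau^2)$ entries on and above the diagonal. Let the columns of $\mathbf E$ be an orthonormal basis of the range of $H\mapsto\vartheta$. Then $\vartheta\sim N(0,\tau^2\mathbf E\mathbf C\mathbf E^\top)$ for a positive definite $\mathbf C$ that does not depend on $\tau$. Given $(z,\omega)$, the vector $\vartheta$ is Gaussian with covariance
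\[
V_\tau=\mathbf E\big(\tau^{-2}\mathbf C^{-1}+\mathbf E^\top\Omega^{-1}\mathbf E\big)^{-1}\mathbf E^\top,\qquad\|V_\tau\|_{\rm op}\le\bar\sigma^2 .
\]

Let $\xi\sim N(0,V_\tau)$, and take any points $d_1,\dots,d_G$. Let $I$ be the index of the point nearest to $\xi$, and put $w_g=\Pr(I=g)$. If $w_g>0$, Jensen's inequality gives
\[
\exp\{v^\top\E(\xi\mid I=g)\}\le w_g^{-1}\exp(\bar\sigma^2|v|^2/2)\quad\text{for every }v.
\]
Optimizing over $v$ yields $|\E(\xi\mid I=g)|^2\le2\bar\sigma^2\log(1/w_g)$. Hence
\[
\E\min_g|\xi-d_g|^2\ \ge\ \E|\xi-\E(\xi\mid I)|^2\ \ge\ \tr V_\tau-2\bar\sigma^2\log G .
\]
To handle the truncation, let $d_g'$ be the projection of $d_g$ onto the ball of radius $\sqrt A/2$. If $\xi$ is in this ball, then $A\wedge|\xi-d_g|^2\ge|\xi-d_g'|^2$. Otherwise, $|\xi-d_g'|^2\le4|\xi|^2$. Therefore
\[
\E\Big[A\wedge\min_g|\xi-d_g|^2\Big]\ge\psi_{A,\tau}(\Gamma):=\tr V_\tau-2\bar\sigma^2\log G-4\,\E\big[|\xi|^2\,\mathbb I(|\xi|>\sqrt A/2)\big].
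\]

Now integrate \eqref{eq:location} over $H$. Its $o(1)$ term may be taken in $[0,A]$, so dominated convergence applies. The excluded values of $H$ cost at most $A\Pr(|\vartheta|>B-\sqrt A-1)$. Letting $n\to\infty$, then $t\to0$, and then $B\to\infty$ gives
\begin{equation}
\label{eq:local}
\liminf_{n\to\infty}\E_H\,r_n(\Gamma+H/\sqrt n)\ \ge\ \psi_{A,\tau}(\Gamma)_+\qquad\text{for every }\Gamma .
\end{equation}

\paragraph{Step 7: Averaging over $\Gamma$.}
Translation is continuous in $L^1$ and $0\le r_n\le A$, so
\[
\int r_n(\Gamma)\,\pi(\Gamma)\,d\Gamma=\int\E_H\,r_n(\Gamma+H/\sqrt n)\,\pi(\Gamma)\,d\Gamma+o(1).
\]
By \eqref{eq:local} and Fatou's lemma, the left side of \eqref{eq:bayes} is at least $\int(\psi_{A,\tau})_+\,\pi$. As $A\to\infty$ and then $\tau\to\infty$,
\[
\psi_{A,\tau}(\Gamma)\to\tr\big\{(\mathbf E^\top\Omega^{-1}\mathbf E)^{-1}\big\}-2\bar\sigma^2\log G,
\]
and Fatou's lemma applies to both limits. The trace is at least $\min_O\sigma_O^2$ times the rank of the derivative of $\mathbf b$, which gives the general form of \eqref{eq:bayes}.

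Under Assumption \ref{ass}(a), Lemma \ref{lem:free} shows that for almost every $\Gamma$ the range of $\mathbf E$ is $\{\vartheta:\vartheta_s=\vartheta_{s'}\text{ whenever }O_s=O_{s'}\}$. This space is invariant under $\Omega$, and each pattern $O$ contributes $p_O$ eigenvalues equal to $\sigma_O^2$. The trace is then $\mathcal L(\Gamma)$, which proves \eqref{eq:bayes}.

Finally, suppose that \eqref{eq:ae} fails on a set of positive measure. Then there are $\varepsilon>0$, $n_0$ and a bounded set of positive measure on which the scaled risk is at least $\varepsilon$ below the bound for all $n\ge n_0$. The uniform density on this set contradicts \eqref{eq:bayes}. The same argument applies to the general form. \qed

\subsection{Proof of Corollary \ref{cor:gap}}

Let $\lambda_-$ and $\lambda_+$ be the extreme eigenvalues of $\Gamma$. Fix a pattern $O$ and put $\Delta=\hat c_O-\hat\Sigma_Ob_O$, which has mean zero. Let $v=(1,-b_O)$, with blocks $v_l$ for $l\in\{0\}\cup O$. Then $\lambda_-|v|^2\le\sigma_O^2$.

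Consider a coordinate $j$ of a modality $m\in O$. We can write $\Delta_j$ as a sum, over the sources $s$ observing $m$, of sample means of the product of that coordinate with $w_s^\top(Y,X)$. Here $w_s$ has blocks $v_l/N_{ml}$ for $l\in\{0\}\cup(O\cap O_s)$ and is zero elsewhere. Centered jointly Gaussian variables satisfy $\Var(\zeta\zeta')\le2\Var(\zeta)\Var(\zeta')$. By the independence of the sources,
\[
n\Var(\Delta_j)\le2\lambda_+^2\sum_{s:\,m\in O_s}|w_s|^2=2\lambda_+^2\sum_{l\in\{0\}\cup O}\frac{|v_l|^2}{N_{ml}}\le\frac{2\lambda_+^2\sigma_O^2}{\lambda_-N_{\min}} .
\]

Fix $\varepsilon\in(0,1)$. Outside an event of exponentially small probability, $\hat\Sigma_O\succeq(1-\varepsilon)\Sigma_O$. For large $n$ we then have $\hat b_O-b_O=\hat\Sigma_O^{-1}\Delta$, and so
\[
|\Sigma_O^{1/2}(\hat b_O-b_O)|^2\le(1-\varepsilon)^{-2}|\Delta|^2/\lambda_- .
\]
The exceptional event contributes $o(1/n)$ to the risk, because $|\hat b_O|\le n|\hat c_O|$ always. Summing over coordinates and over the distinct patterns, and letting $\varepsilon\to0$, gives
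\[
\limsup_{n\to\infty}nS\,\E_\Gamma\cE_\Gamma(\hat f_{\rm pool})\le2\kappa^2\mathcal L(\Gamma)/N_{\min}.
\]
The result follows from \eqref{eq:ae} with $G=1$. \qed

\subsection{Proof of Theorem \ref{thm:finite}}

We draw $U$ at random and build from the noise a second parameter with the same distribution that fits the data better. Concentration of measure then prevents the penalty from favoring a neighborhood of the true parameter over a slightly larger neighborhood of the second one.

Put $d=qS$, $\sigma=\sqrt2$, $\tau=\sigma/(2\sqrt n)$ and $\rho=\sigma\sqrt{d/n}/100$. Identify $S\times q$ matrices with $\R^d$, and let $U=\tau\xi'$ with $\xi'\sim N(0,I_d)$. For a matrix $V$ with rows $v_s^\top$, let $b(V)$ be the coefficient array whose $s$th predictor is $v_s^\top X+\sum_{t\ne s}Z_t$. Note that $|b(V)-b(V')|=|V-V'|$.

\paragraph{Step 1: Comparing losses.}
Let $\mathbf W_s$ be the $n\times(q+S-1)$ design matrix of source $s$, and let $\mathbf X_s$ be its first $q$ columns. The response vector is $\mathbf y_s=\mathbf W_sb_s(U)+\mathbf e_s$. The vectors $\mathbf e_s\sim N(0,\sigma^2I_n)$ are independent of each other, of $U$ and of the designs. Define
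\[
\mathbf Q_s=(\mathbf X_s^\top\mathbf X_s)^{1/2},\qquad\xi_s=\sigma^{-1}\mathbf Q_s^{-1}\mathbf X_s^\top\mathbf e_s,\qquad\mathbf Q={\rm diag}(\mathbf Q_s)_{s\le S}.
\]
Then $\xi=(\xi_s)_{s\le S}$ is standard Gaussian in $\R^d$ and independent of $\xi'$.

Let $\Pi_s$ project onto the column space of $\mathbf W_s$, and put $\ell(b)^2=\sum_s|\Pi_s\mathbf y_s-\mathbf W_sb_s|^2$. The sum of squares in \eqref{eq:erm} equals $\ell(b)^2$ plus a term free of $b$. Splitting $\Pi_s\mathbf e_s$ along the column space of $\mathbf X_s$ gives
\begin{equation}
\label{eq:ell}
\ell(b(V))^2=|\sigma\xi-\mathbf Q(V-U)|^2+\sigma^2\chi,
\end{equation}
where $\chi$ does not depend on $V$ and is chi-squared with $S(S-1)\le d$ degrees of freedom.

The matrix $\mathbf W_s$ is a standard Gaussian matrix multiplied by a triangular matrix of operator norm at most $1+\|U\|_{\rm op}$. By (F3) and chi-squared concentration, the following bounds hold together with probability at least $1-Ce^{-cq}$ when $n\ge Cq$:
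\begin{gather*}
\|U\|_{\rm op}\le\tfrac12,\qquad\max_s\|\mathbf W_s\|_{\rm op}\le2\sqrt n,\qquad\|\mathbf Q/\sqrt n-I\|_{\rm op}\le0.1,\\
|\xi|\ge0.98\sqrt d,\qquad|\xi\pm\xi'|\le1.02\sqrt{2d},\qquad\chi\le1.04\,d .
\end{gather*}
This event does not involve the penalties. On it, $\ell$ is $2\sqrt n$-Lipschitz, and
\[
|\sigma\xi-\mathbf Q(\tau\xi-U)|\le\sigma\big(0.5\,|\xi+\xi'|+0.05\,|\xi-\xi'|\big)\le0.8\,\sigma\sqrt d .
\]
Hence \eqref{eq:ell} gives
\begin{equation}
\label{eq:gain}
\ell(b(U))-\ell(b(\tau\xi))\ge\sigma\sqrt d\,\Big(\sqrt{0.98^2+1.04}-\sqrt{0.8^2+1.04}\Big)\ge0.1\,\sigma\sqrt d .
\end{equation}

\paragraph{Step 2: Comparing penalties.}
For a penalty $\cP$ and a radius $r$, define
\[
\cP^{[r]}(V)=\inf\{\cP(b):|b-b(V)|<r\}.
\]
This function is upper semicontinuous, and hence Borel. If $|V-V'|\le\rho$, then $\cP^{[r+\rho]}(V)\le\cP^{[r]}(V')$.

Let $m_0\in[0,\infty]$ be a median of $\cP^{[2\rho]}$ under $N(0,\tau^2I_d)$. Both $U$ and $\tau\xi$ have this law, and $\rho^2/(2\tau^2)=d/5000$. By (F2), with probability at least $1-2e^{-d/5000}$, the point $\tau\xi$ is within $\rho$ of $\{\cP^{[2\rho]}\le m_0\}$ and $U$ is within $\rho$ of $\{\cP^{[2\rho]}\ge m_0\}$. In that case,
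\begin{equation}
\label{eq:pen}
\cP^{[3\rho]}(\tau\xi)\le m_0\le\cP^{[\rho]}(U).
\end{equation}
For $c\le10^{-4}$, a union bound shows that \eqref{eq:pen} holds for the whole family with probability at least $1-2e^{-d/10000}$.

\paragraph{Step 3: Conclusion.}
Work on the events of Steps 1 and 2. Suppose that $\hat b$ minimizes $\ell^2+\lambda\cP$ and that $|\hat b-b(U)|<\rho$. Then $\cP(\hat b)$ is finite. By \eqref{eq:pen}, for every $\varepsilon>0$ there is $b'$ with $|b'-b(\tau\xi)|<3\rho$ and $\cP(b')\le\cP(\hat b)+\varepsilon$. By \eqref{eq:gain},
\[
\ell(\hat b)-\ell(b')\ge0.1\,\sigma\sqrt d-8\sqrt n\,\rho=0.02\,\sigma\sqrt d .
\]
Thus $\ell(\hat b)^2-\ell(b')^2\ge(0.02\,\sigma)^2d$, which contradicts the optimality of $\hat b$ when $\varepsilon$ is small. Every minimizer therefore satisfies $|\hat b-b(U)|\ge\rho$.

Since $\|U\|_{\rm op}\le1/2$, the covariance of $(X,Z_1,\dots,Z_S)$ has eigenvalues in $[1/4,9/4]$. The excess risk is thus at least $\rho^2/(4S)=q/(20000\,n)$. The two events have joint probability at least $1-Ce^{-cq}$, after adjusting the constants, and they include the condition $\|U\|_{\rm op}\le1/2$. By Fubini's theorem, their conditional probability is at least as large for some fixed $U$ with $\|U\|_{\rm op}\le1/2$. \qed

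\end{document}
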